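# The Complexity of Limited Belief Reasoning — The Tree-Like Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Logics of limited belief bound the effort of reasoning by a *belief level*, the number of case splits allowed on top of unit propagation. Chen, Saffidine, and Schwering showed that reasoning is PSPACE-complete when the level is part of the input, and proposed to study parameters that exploit the structure of the knowledge base and the query.

We show that the problem stays PSPACE-complete when the knowledge base is a tree of height six, made of binary Horn clauses over three standard names, and the query is a conjunction of literals. In the propositional case it stays PSPACE-complete for such clauses and queries when the knowledge base has treedepth at most six and is one vertex away from a forest. We also identify two stronger restrictions under which the problem is in PTIME.

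## 1 Introduction

An agent with bounded resources cannot know all consequences of its knowledge base. The logics of limited belief of Liu et al. [2004], Lakemeyer and Levesque [2016], and Schwering [2017] model this by charging for case splits. A formula is believed at level $k$ if unit propagation and subsumption establish it after at most $k$ nested splits.

As an example, consider a pessimist who has an objection to every outing, whatever the weather:

$$\begin{array}{llll}
\text{cold}\supset\neg\text{swim}, & \neg\text{cold}\supset\neg\text{swim}, & \text{cold}\supset\neg\text{sail}, & \neg\text{cold}\supset\neg\text{ski},\\
\text{wind}\supset\neg\text{sail}, & \neg\text{wind}\supset\neg\text{sail}, & \text{snow}\supset\neg\text{ski}, & \neg\text{snow}\supset\neg\text{ski}.
\end{array}$$

Each of ¬swim, ¬sail, and ¬ski is believed at level 1. Their conjunction is believed at level 2: split cold first, and then snow or wind depending on the outcome.

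Chen et al. [2018] proved that deciding whether $k$ splits suffice is PSPACE-complete. They also classified the problem by the belief level, the number of function terms, and the number of standard names. Their PSPACE reduction puts an arbitrary Boolean formula into the query and long clauses into the knowledge base, and they left structural parameters, such as backdoors, for future work.

Our example is much simpler than those instances. Its clauses are binary and Horn, its *primal graph* (which joins two terms if they share a clause) is a tree, and its query is a conjunction of literals. Classical reasoning on trees over a fixed domain takes linear time [Mackworth and Freuder, 1985]. One might expect limited reasoning to be tractable there too.

### Contribution

We prove that all of these restrictions together leave the problem PSPACE-complete, even with only three standard names and trees of height six. With a single name, which is the propositional case, a forest plus one vertex is enough. Hence, unless PTIME = PSPACE, no bound on treewidth, pathwidth, treedepth, feedback vertex number, or the size of a Horn or 2-CNF backdoor makes the problem tractable. Table 1 lists the results.

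| Knowledge base | Names | Query | Complexity | |
|---|---|---|---|---|
| tree of height 6, binary Horn | 3 | conjunction of literals | PSPACE-c | Theorem 4 |
| forest plus one vertex, treedepth ≤ 6, binary Horn | 1 | conjunction of literals | PSPACE-c | Theorem 5 |
| incidence treedepth ≤ 8 | 1 | one literal | PSPACE-c | Corollary 6 |
| constant vertex integrity | constant | conjunction of literals | PTIME | Proposition 8 |
| constant treedepth | input | one clause | PTIME | Proposition 9 |

*Table 1: Limited Belief Reasoning with the level as input. Restrictions refer to the primal graph unless stated otherwise.*

The obstacle to such a reduction is that the parts of a tree share only a single term with a few relevant values. We let them communicate through the number of remaining splits instead.

The closest earlier result is that of Chen et al., from whose ordering gadget we take the idea of punishing a wrong order by a wasted split. Without restrictions on the graph, PSPACE-completeness is also known for resolution depth [Chan, 2013] and for the decision tree depth of a function given by a circuit [Loff and Milovanov, 2025].

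Other problems are known to be hard on narrow graphs. Quantified Boolean formulas are PSPACE-complete at constant pathwidth [Atserias and Oliva, 2014], and Fichte et al. [2023] give conditional lower bounds for them in terms of incidence treedepth. There the order of play comes from a quantifier prefix outside the graph, whereas here the tree itself has to enforce it. Krause and Guestrin [2009] show that choosing observations optimally in probabilistic polytrees is $\mathrm{NP}^{\mathrm{PP}}$-hard.

Section 2 recalls the logic and gives a tool for lower bounds. Section 3 encodes quantified Boolean formulas with a single counter. Section 4 contains the reductions, and Section 5 discusses parameters and tractable cases.

## 2 The Logic of Limited Belief

We follow Chen et al. [2018] and recall only the fragment we need.

### 2.1 The Language

There are infinitely many *function terms* and *standard names*. A *literal* has the form $t=n$ or $t\ne n$ for a term $t$ and a name $n$. A *clause* is a set of literals, read as a disjunction. It is *Horn* if it contains at most one equality. We write $\ell\supset\ell'$ for the binary clause $\neg\ell\lor\ell'$.

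Our reductions use nullary terms and four distinct names $0,1,2,3$. The name $0$ never occurs in an instance. An instance is *propositional* if its only name is $1$, and we then write $t$ and $\neg t$ for $t=1$ and $t\ne1$.

### 2.2 The Semantics

Let $n,n'$ be distinct names. Every literal *subsumes* itself, and $t=n$ subsumes $t\ne n'$. A clause subsumes another if each of its literals subsumes a literal of the other. The literal $t=n$ is *complementary* to $t\ne n$ and to $t=n'$, and conversely. *Unit propagation* with a unit clause deletes the literals complementary to it from a clause. For a set of clauses $s$, let $\mathsf{UP}(s)$ be its closure under unit propagation and subsumption.

For a conjunction of clauses $\alpha$, belief at a level is defined as follows:

- $s\mid\approx\mathbf B_0\alpha$ iff every clause of $\alpha$ is in $\mathsf{UP}(s)$;
- $s\mid\approx\mathbf B_{k+1}\alpha$ iff for some term $t$ and all names $n$, $s\cup\{t=n\}\mid\approx\mathbf B_k\alpha$.

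A *world* maps terms to names. A *model* of $s$ is a world that satisfies $s$ classically. Belief is monotonic in $k$ and sound for classical entailment [Chen et al., 2018].

### 2.3 The Limited Belief Reasoning Problem

> **Limited Belief Reasoning**
> *Instance:* A finite set of clauses $s$ (the knowledge base), a query $\alpha$, and a level $k$.
> *Problem:* Decide whether $s\mid\approx\mathbf B_k\alpha$.

This is the model-checking form of the problem. It is in PSPACE, and in PTIME for constant $k$ [Chen et al., 2018, Lemma 4, Theorem 9, Corollary 8].

The *primal graph* has the terms as vertices and joins two terms that share a clause of $s$. The *incidence graph* joins each clause of $s$ to its terms. The *treedepth* of a graph is the least number of rounds needed to delete all vertices, if a round deletes at most one vertex from each connected component.

A *split tree* for $\alpha$ has a term at each inner node and one outgoing edge for each name, the *answer*. At each leaf, every clause of $\alpha$ must be *derived*, that is, lie in $\mathsf{UP}(s\cup\rho)$, where $\rho$ is the set of equalities on the branch. Thus $s\mid\approx\mathbf B_k\alpha$ iff there is a split tree of depth at most $k$.

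Every world $w$ selects a branch. We say this branch *hits* a set of terms $D$ if it splits a term of $D$. Given a model $w$ and a set $D$, call a literal *visible* if it is true in $w$ and either its term is outside $D$ or it has the form $t\ne n$ with $n$ distinct from $1$. Call $D$ *sealed in* $w$ if every clause of $s$

- contains a visible literal, or
- consists of two literals with the name $1$ on different terms of $D$.

The next lemma is a variant of the autarky argument of Monien and Speckenmeyer [1985].

**Lemma 1** *Let $D$ be sealed in a model $w$ of $s$, and let $t\ne1$ be a conjunct of $\alpha$ for some $t\in D$. In every split tree for $\alpha$, the branch of $w$ hits $D$.*

*Proof.* Call a literal on a term $f\in D$ *safe* if it is an inequality or is $f=1$. A visible literal is complementary to no visible or safe literal. Let $S$ be the set of clauses that contain a visible literal or two safe literals on different terms.

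Visible literals subsume only visible literals, and safe literals subsume only safe literals on the same term. So $S$ is closed under subsumption. The unit clauses in $S$ are visible, so $S$ is closed under unit propagation too. Now $S$ contains $s$ and all literals $f=w(f)$ with $f\notin D$, but it does not contain $t\ne1$. ∎

## 3 Scheduling Gadget

This section turns a quantified Boolean formula into jobs that share one counter. The setting resembles sequencing under a bound on cumulative cost [Abdel-Wahab and Kameda, 1978], with an adversary added. Let

$$\Phi=\exists x_1\forall u_1\cdots\exists x_r\forall u_r\,(C_1\land\dots\land C_m)$$

with non-empty clauses $C_j$. Deciding such formulas is PSPACE-complete [Stockmeyer and Meyer, 1973].

Let $d_i$ count the occurrences of $x_i$, let $e$ count the occurrences of universal variables, and let $d=e+\sum_i d_i$. By adding copies of $x_i\lor\neg x_i$ we may assume $2\le d_1<\dots<d_r$. Put

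$$\sigma_1=1+e,\qquad \sigma_{i+1}=\sigma_i+d_i-1,\qquad \eta_1=\sigma_{r+1},\qquad \eta_{j+1}=\eta_j+|C_j|.$$

Then $\eta_1=1+d-r$ and $\eta_{m+1}=1+2d-r$.

Each *job* $J$ has a *threshold* $\theta(J)$, a *gain* $\nu(J)$, and possibly a *label*:

| Job | One for each | Threshold | Gain | Label |
|---|---|---|---|---|
| choice $[\lambda]$ | $\lambda\in\{x_i,\neg x_i\}$ | $\sigma_i$ | $-1$ | none |
| fork $F_i$ | $i\le r$ | $\sigma_{i+1}$ | $0$ | $u_i$ |
| low token | occurrence of a literal $\lambda$ in $C_j$ | $\eta_j$ | $1$ | $\neg\lambda$ |
| high token | occurrence of a literal $\lambda$ in $C_j$ | $\eta_j+1$ | $1$ | $\lambda$ |
| final job | (a single job) | $\eta_{m+1}$ | $0$ | none |

Let $\tau$ be an assignment to the universal variables, and let $X$ be a set of jobs, thought of as done. A job is *closed* if

- it is in $X$, or
- its label is a universal literal true under $\tau$, or
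- its label is an existential literal $\lambda$ with $[\lambda]\in X$.

Otherwise it is *open*. The *balance* is $\beta=1+\sum_{I\text{ closed}}\nu(I)$. For $X=\emptyset$ exactly $e$ tokens are closed, so the balance is $\sigma_1$. Each of $x_i$ and $\neg x_i$ labels exactly $d_i$ tokens.

A *schedule* assigns to each $\tau$ an ordering $\pi_\tau$ of all jobs, and it learns $\tau(u_i)$ only by doing $F_i$. Formally, if $\tau$ and $\tau'$ agree on every $u_i$ whose fork is among the first $l$ jobs of $\pi_\tau$, then $\pi_\tau$ and $\pi_{\tau'}$ agree in their first $l+1$ positions.

At the *turn* of $J$ in $\pi_\tau$, the set $X$ consists of the jobs before $J$. We call $J$ *affordable* if $\theta(J)\le\beta$ at its turn.

**Lemma 2** *The following are equivalent.*

1. *$\Phi$ is true.*
2. *There is a schedule in which, for every $\tau$, every job is affordable.*
3. *There is a schedule in which, for every $\tau$, every job that is open at its turn is affordable.*

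*Proof.* Clearly (2) implies (3).

*(1) implies (2).* For $i=1,\dots,r$, do the choice that a winning strategy for $\Phi$ prescribes for $x_i$, and then $F_i$. The balance is $\sigma_i$ at the choice and $\sigma_{i+1}$ at the fork. Afterwards $\tau$ is known, the balance is $\eta_1$, and exactly one token of each occurrence is closed.

Now treat $C_1,\dots,C_m$ in order. The balance is $\eta_j$ when we reach $C_j$. Some literal of $C_j$ is true, so its low token is open. Doing that token raises the balance to $\eta_j+1$. Then do the other tokens of $C_j$, which brings the balance to $\eta_{j+1}$.

Finish with the final job and the remaining $r$ choices. During these choices the balance is at least $\eta_{m+1}-r\ge\sigma_{r+1}$.

*(3) implies (1).* Fix $\tau$. The *opening* is the part of $\pi_\tau$ before the first token or final job that is open at its turn. Choices and the final job have no label, so they are always open at their turn.

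*Claim 1. The opening contains exactly $r$ choices, for $x_1,\dots,x_r$ in this order, and no other choice precedes the final job.*

There are $2d$ tokens, and the final job needs balance $1+2d-r$. So at most $r$ choices precede it. Let $i_1,\dots,i_l$, with $l\le r$, be the indices of the choices in the opening.

In the opening only choices change the balance, and a choice for $x_i$ adds $d_i-1$. By induction, the balance at the $h$-th choice is at most $\sigma_h$, and hence $i_h\le h$. The job after the opening needs balance at least $\sigma_{r+1}=\sigma_1+\sum_{h\le r}(d_h-1)$. The numbers $d_h-1$ are positive and strictly increasing, so $l=r$ and $i_h=h$ for all $h$.

*Claim 2. The fork $F_i$ comes after the $i$-th choice.*

Before that choice the balance is at most $\sigma_i<\theta(F_i)$. If $\tau(u_i)$ is false, then $F_i$ is open at its turn and the claim follows. If $\tau(u_i)$ is true, changing it to false does not affect the ordering up to and including $F_i$.

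By these claims the $i$-th choice depends only on $\tau(u_1),\dots,\tau(u_{i-1})$. So the choices in the opening form a strategy for the existential player.

Suppose these choices and $\tau$ falsify $C_j$. Then all low tokens of $C_j$ are closed after the opening. Let $J$ be the first job after the opening that is open at its turn and has threshold above $\eta_j$. The final job qualifies, so $J$ exists and no choice lies between the opening and $J$. In that stretch the balance grows only through tokens of $C_1,\dots,C_{j-1}$, of which $\eta_j-\eta_1$ were open. So the balance at the turn of $J$ is at most $\eta_j$, a contradiction. ∎

Both reductions use the following numbers, which are polynomial in $|\Phi|$. Let $M$ be the number of jobs, and put

$$\Delta=2M+1,\qquad \Theta=\sum_J\theta(J),\qquad W=1+\sum_J\nu(J)=1+2d-2r,\qquad k=\Delta(\Theta+W)+M.$$

The *exposure* at the turn of $J$ is

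$$E=\Delta\Big(\Theta+\theta(J)+\sum_{I\text{ open}}\nu(I)\Big).$$

It will estimate the total number of splits needed if something goes wrong during $J$. An error of $M$ in this estimate does no harm:

**Lemma 3** *If $J$ is affordable, then $E+M\le k$. Otherwise $E-M>k$.*

*Proof.* The gains of the open jobs sum to $W-\beta$, so $E=k-M+\Delta(\theta(J)-\beta)$. ∎

## 4 Classical Complexity

Both reductions follow the same idea. If a distinguished term $z$ is different from $1$, all $k$ splits are needed elsewhere. So the reasoner cannot afford to split $z$, and must stay prepared for the case $z=1$.

A job consists of many splits that are wasted if $z=1$, followed by one split that pays them back. The splits to spare in the case $z=1$ play the role of the balance.

**Theorem 4** *Limited Belief Reasoning is PSPACE-complete even if the knowledge base consists of binary Horn clauses, its primal graph is a tree of height at most 6, only three names occur, and the query is a conjunction of literals.*

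*Proof.* Membership is known. For hardness we construct $s$ and $\alpha$ such that $\Phi$ is true iff $s\mid\approx\mathbf B_k\alpha$.

*Construction.* There is a root term $z$, and there are $\Delta W+M$ *reserve* terms. Each job $J$ has

- a *control* $y_J$ and a *key* $g_J$,
- $\Delta\theta(J)-1$ *probes*, with a *check* $c_p$ for each probe $p$,
- $\Delta(\theta(J)+\nu(J))$ *debts*.

Reserves, keys, and probes are *primary*. There are exactly $k$ primary terms. Primary terms, checks, and debts are *goal terms*. Each goal term $t$ has its own *witness* $t'$, and $\{t,t'\}$ is its *pair*. The query $\alpha$ is the conjunction of the *goals* $t\ne1$ over all goal terms $t$.

The set $s$ consists of the following clauses.

- **(T0)** $t'=1\supset t\ne1$ and $t'\ne1\supset t\ne1$, for each goal term $t$.
- **(T1)** $z=1\supset t\ne1$, for each reserve $t$.
- **(T2)** $y_J=1\supset t\ne1$ and $y_J=2\supset t\ne1$, for each probe or key $t$ of $J$.
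- **(T3)** $p=2\supset y_J=2$ and $p\ne2\supset c_p\ne1$, for each probe $p$ of $J$.
- **(T4)** $g_J=2\supset y_J=1$ for each $J$, and $g_J\ne2\supset b\ne1$ for each debt $b$ of $J$.
- **(T5)** $y_J=1\supset z=1$ and $z=1\supset y_J=1$, if $J$ is a choice or the final job.
- **(T6)** $y_F=1\supset z=1$, $\;y_F=3\supset z=1$, $\;y_F=1\supset g_F\ne3$, and $y_F=3\supset g_F=3$, for each fork $F$.
- **(T7)** $y_T=1\supset\ell_T$, for each token $T$. Here $\ell_T$ is $g_{[\lambda]}=2$ for an existential label $\lambda$, it is $y_{F_i}=1$ for the label $u_i$, and it is $y_{F_i}=3$ for the label $\neg u_i$.

All clauses are binary and Horn. The primal graph is a tree rooted at $z$. Reserves and the controls of non-tokens hang from $z$, and the control of a token $T$ hangs from the term of $\ell_T$. Keys and probes hang from their control, debts from their key, checks from their probe, and witnesses from their goal term. A longest path from the root is $z,y_{[\lambda]},g_{[\lambda]},y_T,p,c_p,c_p'$.

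*If $\Phi$ is true, then $k$ splits suffice.* The empty clause subsumes every goal, so we disregard answers that derive it. By (T0), splitting a goal term derives its goal.

To *run* a job $J$, split its probes one by one. If a probe answers $2$, then *abort*: split the checks of this probe and of the probes not yet split. If no probe answers $2$, split the key. A run takes $\Delta\theta(J)$ splits. We call the answer $2$ to the key an *alarm*.

A run without an alarm derives $g_J\ne2$ and all goals of $J$. After an abort, this holds because (T3) gives $y_J=2$, from which (T2) gives the goals of the probes and the key, and (T4) gives $g_J\ne2$.

Run the jobs according to a schedule from Lemma 2(2). After running $F_i$, take $\tau(u_i)$ to be true iff its key was split and answered $3$. If no alarm occurs, finish by splitting the reserves. This derives $\alpha$ with $k$ splits.

Suppose an alarm occurs at $J$, and let $X$ be the set of earlier jobs. Then (T4)–(T7) derive $y_J=1$ and $z=1$, so (T1) derives the goals of the reserves. Split all $M$ controls. Complete $\tau$ by making $u_i$, for $F_i\notin X$, true iff $y_{F_i}$ answered $3$. Call a job $I\notin X$ *live* if $y_I$ answered $1$. The job $J$ is live, and by (T5) so is every choice outside $X$.

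Every live job is open, for the following reasons.

- If $y_{F_i}=1$, then $\tau(u_i)$ is false, and if $y_{F_i}=3$, then $\tau(u_i)$ is true. For $F_i\notin X$ this holds by definition. For $F_i\in X$ it follows from (T6), since an abort would have derived $y_{F_i}=2$. Together with (T7), this covers forks and tokens with universal labels.
- For a live token with existential label $\lambda$, (T7) derives $g_{[\lambda]}=2$. Hence $[\lambda]\notin X$.

Only choices have negative gain, so $\sum_{I\text{ live}}\nu(I)\le\sum_{I\text{ open}}\nu(I)$.

For a live job, (T2) and (T3) derive all goals except those of the debts, and we split the debts. We run each other job outside $X$, where (T4) excludes an alarm. The total number of splits is at most

$$\Delta\Theta+\Delta\theta(J)+M+\Delta\sum_{I\text{ live}}\nu(I)\;\le\;E+M.$$

Since $J$ follows exactly the jobs of $X$ in $\pi_\tau$ and is affordable, Lemma 3 bounds this by $k$.

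*If $k$ splits suffice, then $\Phi$ is true.* Fix a split tree of depth at most $k$. Every model satisfies all goals by (T0). Inspecting the clauses then shows that a pair is sealed in a model $w$ under the following conditions.

| Pair of | Sealed if |
|---|---|
| a reserve | $w(z)\ne1$ |
| a probe of $J$ | $w(y_J)\in\{0,3\}$ |
| the key of $J$ | $w(y_J)=0$ |
| the check $c_p$ | $w(p)=2$ |
| a debt of $J$ | $w(g_J)=2$ |

In the second and third cases, (T3) and (T4) force $p\ne2$ and $g_J\ne2$, respectively, and these literals are visible.

Let $w_\tau$ map $g_{F_i}$ to $3$ whenever $\tau(u_i)$ is true, and every other term to $0$. It is a model in which all $k$ primary pairs are sealed. By Lemma 1, its branch hits each primary pair exactly once and splits nothing else.

Let $\pi_\tau$ be the order in which this branch hits the pairs of the keys. The value $\tau(u_i)$ affects $w_\tau$ only at $g_{F_i}$, so these orderings form a schedule.

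*Claim 1. The branch of $w_\tau$ splits every probe of $J$ before it hits the pair of $g_J$.*

Suppose the set $Y$ of probes of $J$ not split by then is non-empty. Change $w_\tau$ by mapping $y_J$ and all of $Y$ to $2$. The result $w'$ is a model. In $w'$, the pairs of the checks of $Y$ are sealed, and so are all primary pairs outside $J$.

The branches of $w_\tau$ and $w'$ coincide until a probe in $Y$ is split. This must happen, because only the branch of $w'$ hits pairs of checks. So the branch of $w'$ contains

- the $\Delta\theta(J)-1-|Y|$ splits of the other probes of $J$,
- a split in the pair of $g_J$ and a split of a probe in $Y$,
- $|Y|$ splits in pairs of checks, and
- $k-\Delta\theta(J)$ splits in the primary pairs outside $J$.

These are $k+1$ splits, a contradiction.

*Claim 2. Every job $J$ that is open at its turn in $\pi_\tau$ is affordable.*

Let $X$ be the set of jobs before $J$. Obtain $w^*$ from $w_\tau$ by these changes:

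- map $z$ to $1$;
- for each open job $I$, map $y_I$ to $1$ and $g_I$ to $2$;
- for each closed choice or closed final job $I$, map $y_I$ to $1$;
- for each closed fork $F_i$, map $y_{F_i}$ to $3$ if $\tau(u_i)$ is true, and to $1$ otherwise.

The world $w^*$ clearly satisfies (T0)–(T5). It satisfies (T6) because a fork $F_i$ with $\tau(u_i)$ true is closed, so its key keeps the value $3$. It satisfies (T7) because the label of an open token is either a false universal literal or an existential literal whose choice is open.

The worlds $w^*$ and $w_\tau$ agree on all terms split before the pair of $g_J$ is hit. By Claim 1, the branch of $w^*$ therefore contains $\Delta\theta(I)$ splits in the primary pairs of each $I\in X\cup\{J\}$.

By Lemma 1, it also hits the $\Delta(\theta(I)+\nu(I))$ debt pairs of each open job $I$, including $J$. A closed job $I\notin X$ has control $0$ or $3$, so the branch hits its $\Delta\theta(I)-1$ probe pairs as well. All these pairs are disjoint, and there are at least $E-M$ of them. Hence $E-M\le k$, and $J$ is affordable by Lemma 3.

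By Claim 2 and Lemma 2, $\Phi$ is true. ∎

Every conjunct of this query is believed at level 1. Moreover, the whole query is always believed at level $k+1$. To see this, split $z$ first. If $z\ne1$, no alarm can occur. If $z=1$, proceed as after an alarm with $X=\emptyset$, which takes at most $M+\Delta(\Theta+W)=k$ further splits. So the hard question is whether one split can be saved.

The name $3$ is used only for universal variables. If $\Phi$ has none, the forks can be dropped, and the same proof gives NP-hardness on trees with two names.

The propositional case needs a different gadget, because a probe above has three relevant answers. We now let an unfavorable answer save one split, which the reasoner then spends on $z$.

**Theorem 5** *Propositional Limited Belief Reasoning is PSPACE-complete even if the knowledge base consists of binary Horn clauses, its primal graph has treedepth at most 6 and becomes a forest when one vertex is deleted, and the query is a conjunction of literals.*

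*Proof.* Again only hardness needs proof.

*Construction.* There is an atom $z$, and there are $k$ atoms called *switches*. Of these, $\Delta W+M$ are reserves. Each job $J$ has $\Delta\theta(J)-2$ probes, a key $g_J$, and a *follower* $f_J$. The *successor* $t^+$ of a probe $t$ is the key of its job, and the successor of the key is the follower.

Each switch $t$ has an atom $a_t$, and each probe or key $t$ has an atom $c_t$. A job $J$ that is not a token has a *relay* $v_J$ with $\Delta(\theta(J)+\nu(J))$ debts. A token $T$ has a relay $v_T$ with $\Delta\theta(T)$ debts and a second relay $\hat v_T$ with $\Delta$ debts. Each debt $b$ has a witness $b'$.

The query is the conjunction of all goals $\neg a_t$, $\neg c_t$, and $\neg b$. The clauses are as follows.

- **(P1)** $t\supset\neg a_t$, $\;\neg t\supset\neg a_t$, and $z\supset\neg a_t$, for each switch $t$.
- **(P2)** $t\supset\neg a_{t^+}$, $\;\neg t\supset\neg c_t$, $\;z\supset\neg c_t$, and $\neg z\supset\neg c_t$, for each probe or key $t$.
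- **(P3)** $\neg z\supset\neg v$ and $\neg g_J\supset\neg v$, for each relay $v$ of $J$.
- **(P4)** $\neg v\supset\neg b$, $\;b'\supset\neg b$, and $\neg b'\supset\neg b$, for each debt $b$ of a relay $v$.
- **(P5)** $\lambda^*\supset\neg\hat v_T$, for each token $T$ with label $\lambda$. Here $\lambda^*$ is $\neg g_{[\lambda]}$ for existential $\lambda$, it is $f_{F_i}$ for $\lambda=u_i$, and it is $\neg f_{F_i}$ for $\lambda=\neg u_i$.

Without $z$, the atoms of each job induce a tree, and each reserve gives an isolated edge. The clause (P5) attaches the tree of each token by one edge to the tree of a choice or fork. So deleting $z$ leaves a forest. The following six rounds delete the whole graph:

1. the atom $z$;
2. the keys of choices and the followers of forks;
3. the remaining keys;
4. the relays, and the atoms $a_t$ for keys and followers $t$;
5. the remaining switches and the debts;
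6. everything else.

At the turn of a job, call the relays $v_I$ with $I\notin X$ and the relays $\hat v_T$ with $T$ open *outstanding*. A closed job outside $X$ is a token or has gain $0$. So the number of debts of outstanding relays is

$$\Delta\sum_{I\notin X}\theta(I)+\Delta\sum_{I\text{ open}}\nu(I)\;=\;E-\Delta\sum_{I\in X\cup\{J\}}\theta(I).\tag{$*$}$$

*If $\Phi$ is true, then $k$ splits suffice.* Follow a schedule from Lemma 2(2). For each job, split its probes, then its key, then its follower. Take $\tau(u_i)$ to be the truth value of $f_{F_i}$. If all probes and keys are false, finish with the reserves. All goals are then derived with $k$ splits.

Otherwise, stop at the first probe or key $t$ that is true. Say it belongs to $J$ and is the $l$-th split. By (P1) and (P2), $l+1$ goals of the form $\neg a$ are derived, including $\neg a_{t^+}$. Now split $z$.

If $z$ is false, all goals $\neg c$ and $\neg b$ are derived. The remaining $k-l-1$ goals take one split each, for a total of $k$.

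If $z$ is true, all goals $\neg a$ and $\neg c$ are derived. Since $f_J$ has not been split, we have used at most $\Delta\sum_{I\in X\cup\{J\}}\theta(I)$ splits, including the split of $z$. Split the followers of the forks outside $X$, which completes $\tau$ at a cost of at most $M$. By (P3) and (P5), every relay that is not outstanding is now derived to be false. Split the witnesses of the debts of the outstanding relays. By $(*)$ and Lemma 3, the total is at most $E+M\le k$.

*If $k$ splits suffice, then $\Phi$ is true.* Fix a split tree of depth at most $k$. In the worlds below, true means $1$ and false means $0$.

Let $w_\tau$ give each $f_{F_i}$ the value $\tau(u_i)$ and make every other atom false. The conclusion of every clause is then true, so $w_\tau$ is a model. The $k$ pairs $\{t,a_t\}$ are sealed in it, because $z$ and all probes and keys are false. So its branch hits each of these pairs once and splits nothing else.

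*Claim 1. The branch of $w_\tau$ splits each probe or key $t$ before it hits the pair of $t^+$.*

Suppose not, and let $w'$ be the model obtained from $w_\tau$ by making $t$ true. The two branches agree until the pair of $t^+$ is hit. Every other pair is still sealed in $w'$. So the branch of $w'$ spends all its splits on the $k$ pairs. But $\{z,c_t\}$ is sealed in $w'$ too, because $t$ is true and all other clauses containing $z$ have visible conclusions. This contradicts Lemma 1.

Let $\pi_\tau$ be the order in which the branch of $w_\tau$ splits the keys. By Claim 1, $f_{F_i}$ is not split before $g_{F_i}$, so these orderings form a schedule.

*Claim 2. Every job $J$ is affordable in $\pi_\tau$.*

Let $X$ be the set of jobs before $J$. Obtain $w^*$ from $w_\tau$ by making true the atom $z$, the keys of all jobs outside $X$, and all outstanding relays. Each clause (P3) or (P5) for an outstanding relay has a false premise, and every other clause has a true conclusion. So $w^*$ is a model.

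It agrees with $w_\tau$ on all atoms split before $g_J$. By Claim 1, its branch splits the $\Delta\theta(I)-1$ probes and key of each $I\in X\cup\{J\}$. For each debt $b$ of an outstanding relay, $\{b,b'\}$ is sealed in $w^*$ and must be hit as well. By $(*)$, the branch has at least $E-M$ splits. So $J$ is affordable by Lemma 3.

By Claim 2 and Lemma 2, $\Phi$ is true. ∎

The conjunction can be moved from the query into a single clause.

**Corollary 6** *Propositional Limited Belief Reasoning is PSPACE-complete even if the query is one literal and the incidence graph has treedepth at most 8.*

*Proof.* Take $s$ and $\alpha=\neg q_1\land\dots\land\neg q_h$ from Theorem 5. Add the clause $q_1\lor\dots\lor q_h\lor o$ for a new atom $o$, and ask for $o$ at level $k$. To delete the incidence graph, remove the new clause, then the atoms in six rounds as before, then the binary clauses.

A split tree for $\alpha$ also derives $o$. Conversely, follow a split tree for $o$, but skip any split of $o$ and continue along the answer $0$. Let $\rho$ be the other equalities on a branch.

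Suppose $\mathsf{UP}(s\cup\rho)$ lacks two goals, or lacks one goal and no split was skipped. Then the new clause keeps two literals on different atoms and propagates nothing, so $o$ is not derived at the leaf, a contradiction. Hence either all goals are derived, or one is missing and a split was saved. Any single goal can be derived with one split, so $s\mid\approx\mathbf B_k\alpha$. ∎

## 5 Parameterized Complexity

Chen et al. [2018] place their parameterized problems in FPT, W[P], co-W[P], and AW[P]. All these classes lie in XP, whose problems take polynomial time for every fixed parameter value [Flum and Grohe, 2006]. The usual structural parameters behave differently.

A *strong backdoor* into a class of clause sets is a set of atoms all of whose assignments reduce the knowledge base to that class [Gaspers and Szeider, 2012].

**Corollary 7** *Unless PTIME = PSPACE, propositional Limited Belief Reasoning for conjunctions of literals is not in XP when parameterized jointly by the treewidth, pathwidth, treedepth, and feedback vertex number of the primal graph and the sizes of smallest strong backdoors into Horn and 2-CNF.*

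*Proof.* On the instances of Theorem 5 these parameters are at most $2$, $5$, $6$, $1$, $0$, and $0$, respectively. ∎

Two routine arguments show where the hardness ends. First, treedepth cannot be replaced by the more restrictive *vertex integrity*. This is bounded when deleting a bounded number of vertices leaves components of bounded size.

**Proposition 8** *Fix $c$. Limited Belief Reasoning is in PTIME if at most $c$ names occur, the query is a conjunction of literals, and deleting at most $c$ terms from the primal graph leaves components with at most $c$ terms each.*

*Proof.* Find such a set $S$ of terms by exhaustive search. Only terms of the instance need to be split [Chen et al., 2018, Lemma 5], no term needs to be split twice, and all unmentioned names are equivalent as answers. So a position is a partial assignment with at most $c+1$ possible values per term.

In a position, two components have the same *type* if some bijection between them preserves the clauses, the query literals, and the assigned values, with $S$ held fixed. There are constantly many types. Positions that agree on $S$ and have equally many components of each type are isomorphic. So there are polynomially many classes of positions.

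The least sufficient level of a position is $0$ if the query is derived. Otherwise it is one plus the minimum, over unassigned terms, of the maximum level over all answers, where the empty minimum is $\infty$. Evaluate this recurrence on one representative of each class. ∎

Second, Corollary 6 does not extend to the primal graph. The proof is the standard search along a pseudo-tree [Freuder and Quinn, 1985].

**Proposition 9** *Let the primal graph have treedepth at most $\delta$, where $\delta\ge1$, and let $\alpha$ be a clause. Then $s$ classically entails $\alpha$ iff $s\mid\approx\mathbf B_\delta\alpha$. For constant $\delta$, Limited Belief Reasoning with such instances is in PTIME.*

*Proof.* One direction is soundness. For the other, add the unit clauses $\neg\ell$ for $\ell\in\alpha$ to $s$. The result is unsatisfiable and has treedepth at most $\delta$.

Choose an unsatisfiable component, split a term whose deletion lowers its treedepth, simplify, and repeat within that component. After at most $\delta$ splits, the answers falsify a clause. If it belongs to $s$, unit propagation derives the empty clause. If it is one of the units $\neg\ell$, an answer subsumes $\ell$ and hence $\alpha$.

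By soundness and monotonicity, $k$ can therefore be replaced by $\min(k,\delta)$, which is bounded by a constant. ∎

## 6 Conclusion

With the level as input, Limited Belief Reasoning is PSPACE-complete for conjunctions of literals over shallow trees with three names, and over propositional knowledge bases one vertex away from a forest. In the hard tree instances, classical entailment is trivial and a split tree of depth $k+1$ is known in advance. All of the difficulty comes from charging the conjuncts to one shared budget. This suggests giving each conjunct its own budget, in which case Proposition 9 yields tractability at constant treedepth.

Two cases remain open for forests and conjunctions of literals. With two names we have shown NP-hardness but not PSPACE-hardness. With one name we have neither a hardness result nor a polynomial algorithm.
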